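# On the Convex Hull Representation of Probabilistic Constraints with Integer Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a level set of an $r$-concave distribution function on $\mathbb Z^s$ is described by the convex hull of its $p$-efficient points. A theorem of Dentcheva, Prékopa and Ruszczyński asserts that every integer point above this hull belongs to the level set. We show that this fails for $s\ge3$, and estimate the margin that must be added to each coordinate to make it true. Generalized concavity is assumed on the integer orthant above the marginal $p$-quantiles. If $r\ge1$, or if $r\ge0$ and the distribution function is log-supermodular, the margin 5 suffices in every dimension and at every level. For arbitrary $r$ and $s\ge2$ the margin $\lceil\log_2s\rceil-1$ suffices. The order $\log s$ is optimal for quasi-concave distribution functions at any prescribed level, and for log-concave ones at suitably small levels. These results yield feasible solutions and duality gap bounds for probabilistically constrained linear programs.

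## 1 Introduction

Suppose that the output $Tx$ of a linear model has to cover a random demand $\xi\in\mathbb Z^s$ with reliability $p\in(0,1)$. The cheapest such decision solves the problem

$$
\begin{array}{ll}
\min & c^Tx\\
\text{subject to} & \mathbb P(Tx\ge\xi)\ge p,\\
& Ax\ge b,\quad x\ge0.
\end{array}\tag{1.1}
$$

Models of this kind go back to Charnes, Cooper and Symonds [2]. Their convexity theory for continuous distributions is presented in [14]. For discrete distributions, Prékopa [13] described the constraint by means of $p$-efficient points.

Dentcheva, Prékopa and Ruszczyński [3] defined $r$-concavity of a distribution function on a discrete set by an inequality for convex combinations of two points. Their Theorem 3.3 (see also [15, Chapter 4]) states that, under this condition, every integer vector above a convex combination of $p$-efficient points satisfies the probabilistic constraint. The proof applies the inequality to combinations of arbitrarily many points. This step is not valid on a lattice, and we shall see that the statement fails already for a concave distribution function of three variables.

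We therefore ask for a *margin* $\kappa$ such that an integer vector satisfies the constraint whenever it exceeds a convex combination of $p$-efficient points by $\kappa$ in every coordinate. Assuming $r$-concavity on the integer orthant above the marginal $p$-quantiles, we prove the following.

* If $r\ge1$, or if $r\ge0$ and the distribution function is log-supermodular, then $\kappa=5$ is a margin for all $s$ and $p$ (Theorem 4.3).
* For every $r$ and $s\ge2$, the number $\lceil\log_2s\rceil-1$ is a margin (Theorem 3.2).
* A margin of order $\log s$ can be necessary for $r=-\infty$ at every $p$, and for $r=0$ at a small $p$ depending on $s$ (Theorem 5.1).

The first and the third statements are our main results. Thus the worst margin over all levels is bounded independently of $s$ for $r\ge1$, and has order exactly $\log s$ for $r\le0$. We do not determine its order for $0<r<1$, or for general log-concave distribution functions at a fixed level.

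It is known that concavity along lattice lines does not imply Jensen's inequality; see [10] for a recent discussion. The inequality holds exactly for $L^\natural$-concave functions [12]. For monotone functions, that condition is strictly stronger than the hypotheses of our Theorem 4.2. The closest quantitative results concern approximately convex functions and sets, whose study began with Hyers and Ulam [7]. There the optimal constants grow logarithmically with the dimension [1, 4], and Theorem 3.2 is an adaptation of the standard halving argument of that theory. Section 4 shows that supermodularity removes the logarithm. The lower bounds of [4] do not apply to our problem: they allow an error at every midpoint, whereas rounding causes no error when the midpoint is integer.

Throughout, inequalities, rounding, the minimum $\wedge$ and the maximum $\vee$ act on vectors coordinate by coordinate. For a vector $x$ and a scalar $t$, the vector $x+t$ has coordinates $x_i+t$. We write $t_+=\max(t,0)$.

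## 2 $p$-Efficient Points and Margins

Let $F(z)=\mathbb P(\xi\le z)$ and $\mathcal Z_p=\{y\in\mathbb R^s:F(y)\ge p\}$. The minimal elements $v^j$, $j\in J$, of $\mathcal Z_p$ are called *$p$-efficient points*. They are integer, their number is finite, and $\mathcal Z_p=\bigcup_{j\in J}(v^j+\mathbb R^s_+)$ [3, Theorem 2.3 and Remark 2.4]. Let $l_i$ be the least integer with $\mathbb P(\xi_i\le l_i)\ge p$. All integer points of $\mathcal Z_p$ lie in the orthant

$$\mathcal L=l+\mathbb Z^s_+ .$$

**Definition 2.1.** *A number $\kappa\ge0$ is a* margin *for $(F,p)$ if $\mathcal Z_p$ contains the set*

$$\mathcal M_\kappa=\Big\{y\in\mathbb R^s:\ y\ge z\ge\sum_{j\in J}\lambda_jv^j+\kappa,\ \ \sum_{j\in J}\lambda_j=1,\ \ \lambda\ge0,\ \ z\in\mathbb Z^s\Big\}.$$

A margin gives the two-sided description $\mathcal M_\kappa\subseteq\mathcal Z_p\subseteq\mathcal M_0$. The assertion of [3, Theorem 3.3] is that $0$ is a margin.

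For $\alpha,\beta\ge0$ and $\lambda\in(0,1)$ let $m_r(\alpha,\beta,\lambda)=(\lambda\alpha^r+(1-\lambda)\beta^r)^{1/r}$. It is extended by continuity to $r\in\{0,\pm\infty\}$ and to vanishing arguments. This mean is nondecreasing in $r$.

**Definition 2.2** ([3]). *The function $F$ is* $r$-concave on a set $\mathcal A$ *if $F(z)\ge m_r(F(x),F(y),\lambda)$ whenever $x,y,z\in\mathcal A$, $\lambda\in(0,1)$ and $z\ge\lambda x+(1-\lambda)y$.*

For $r=1$, $0$ and $-\infty$ we call $F$ concave, log-concave and quasi-concave, respectively.

**Remark 2.3.** In [3] the set $\mathcal A$ is $\mathcal Z+\mathbb Z^s_+$, where $\mathcal Z$ is the support of $\xi$. This set may omit the points to be tested. If $\xi$ equals $(2N,0)$ or $(0,2N)$ with probability $1/2$ each, then $F$ is quasi-concave on $\mathcal Z+\mathbb Z^2_+$, but $N-1$ is not a margin at $p=1/2$. We therefore work with $\mathcal A=\mathcal L$. Our assumption follows from that of [3] whenever $\mathcal Z$ has a least element. The counterexamples below satisfy both assumptions.

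## 3 General $r$-Concave Distribution Functions

We first show that the margin cannot be dispensed with.

**Proposition 3.1.** *For every $s\ge3$ there is a random vector in $\mathbb Z^s_+$, with finite support containing $0$, whose distribution function is concave on $\mathbb Z_+^s$ and for which $0$ is not a margin at $p=0.9$.*

**Proof.** It suffices to treat $s=3$, since zero components can be appended. Consider the convex function

$$g_0(i,j)=2(3j-2i)_++2(i-3j)_++5(3-i)+9(2-j)$$

on $\mathbb R^2$, and note that $g_0(i,j)+3i+3j$ is nonincreasing. On $B=\{0,1,2,3\}\times\{0,1,2\}$ let $g=g_0$, except that $g(2,1)=g_0(2,1)+1$. The values of $g$ are

$$
\begin{array}{c|cccc}
 & i=0&i=1&i=2&i=3\\ \hline
j=0&33&30&27&24\\
j=1&30&21&15&9\\
j=2&27&18&9&0
\end{array}
$$

Assign probabilities in units of $1/330$ as follows: 264 to the origin, 6 to $(1,1,0)$, 0 to $(1,2,0)$, 3 to each of the other nine points of $B\times\{0\}$, and 1 to each point $(0,0,k)$ with $1\le k\le33$. Summation gives

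$$F(i,j,k)=0.9+\frac{k-g(i,j)}{330},\qquad (i,j)\in B,\quad 0\le k\le33 .$$

The points $(0,0,33)$, $(3,1,9)$ and $(3,2,0)$ are $p$-efficient. Their average is $(2,1,14)$, and $F(2,1,14)<0.9$.

It remains to verify concavity. The map $x\mapsto x\wedge(3,2,33)$ preserves both $F$ and the relation $z\ge\lambda x+(1-\lambda)y$. We thus need only show that

$$g(z)\le\lambda g(x)+(1-\lambda)g(y)\quad\text{if } x,y,z\in B,\ \ z\ge w:=\lambda x+(1-\lambda)y.\tag{3.1}$$

The right hand side is at least $g_0(w)\ge g_0(z)$, which settles the case $z\ne(2,1)$.

Let $z=(2,1)$. For fixed $x,y$, the $\lambda\in[0,1]$ with $w\le z$ form an interval, possibly empty, with end points in $\{0,\frac13,\frac12,\frac23,1\}$. It is enough to check these end points. If $w\ne z$, some coordinate of $w$ is smaller than that of $z$ by at least $1/3$, so $g_0(w)\ge g_0(z)+1=g(z)$. If $w=z$, the nontrivial pairs $\{x,y\}$ are

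$$\{(1,1),(3,1)\},\ \{(0,1),(3,1)\},\ \{(2,0),(2,2)\},\ \{(1,0),(3,2)\},\ \{(1,2),(3,0)\}.$$

The right hand side of (3.1) then equals $15,16,18,15,21$, respectively. □

The two-point inequality can still be iterated if the intermediate points are rounded up.

**Theorem 3.2.** *If $s\ge2$ and $F$ is $r$-concave on $\mathcal L$ for some $r\in[-\infty,\infty]$, then $\lceil\log_2s\rceil-1$ is a margin for $(F,p)$.*

**Proof.** Since $m_r\ge m_{-\infty}$, the set $S=\mathcal Z_p\cap\mathbb Z^s$ contains $\lceil\lambda x+(1-\lambda)x'\rceil$ for all $x,x'\in S$ and $\lambda\in[0,1]$. Let $y$ be a convex combination of at most $2^d$ points of $S$, where $d\ge1$. Splitting the points into two groups and using induction on $d$, we find $z^0\in S$ with $z^0_i<y_i+d$ for all $i$. Every integer $z\ge y+d-1$ then satisfies $z\ge z^0$, so $z\in S$.

Now let $y$ belong to $\Pi=\operatorname{co}\{v^j:j\in J\}$. Choose $y'\in\Pi$ with $y'\le y$ and the least sum of coordinates. It is not an interior point of $\Pi$ in $\mathbb R^s$, so it lies in a face of dimension at most $s-1$. By Carathéodory's theorem it is a convex combination of at most $s$ points $v^j$. Apply the first part to $y'$ with $d=\lceil\log_2s\rceil$. □

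In particular, the representation $\mathcal Z_p=\mathcal M_0$ is valid for $s=2$ under our assumption. For $s=3$ and $s=4$ the best integer margin is 1.

## 4 A Margin Independent of the Dimension

A function $f$ is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for all $x,y$. Every distribution function is supermodular, because so is the indicator of $\{\xi\le z\}$ as a function of $z$. We shall exploit this through the rearrangement inequality of Lorentz [11] and Tchen [16].

Let $U$ be uniform on $(0,1)$. A *quantile curve* of a random vector $X$ is a nondecreasing map $Q:(0,1)\to\mathbb R^s$ such that each $Q_i(U)$ has the distribution of $X_i$.

**Fact 4.1** ([11, 16]). *If $f:\mathcal L\to\mathbb R$ is supermodular and $X$ is a bounded random vector in $\mathcal L$ with quantile curve $Q$, then $\mathbb Ef(X)\le\int_0^1f(Q(u))\,du$.*

The next theorem is a form of Jensen's inequality. In it, $l$ may be any integer vector.

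**Theorem 4.2.** *Let $f:\mathcal L\to\mathbb R$ be nondecreasing and supermodular, and suppose that*

$$f\Big(\Big\lceil\frac{x+y}2\Big\rceil\Big)\ge\frac{f(x)+f(y)}2,\qquad x,y\in\mathcal L.\tag{4.1}$$

*Then $f(z)\ge\sum_j\lambda_jf(x^j)$ for every finite convex combination of points $x^j\in\mathcal L$ and every integer vector $z\ge\sum_j\lambda_jx^j+5$.*

The proof adds a uniform perturbation which makes most of a quantile curve exactly linear. This device is known in quantization theory as dithering [5]. It allows us to bound the unknown constant in terms of a fraction of itself, a scheme used by Kalton and Roberts [8] for nearly additive set functions.

**Proof.** Let $\bar x=\bigvee_jx^j$. Replacing $f$ by $f(\cdot\wedge\bar x)$ preserves the hypotheses and the values $f(x^j)$, and does not increase $f(z)$. We may thus assume that $f$ attains its maximum at $\bar x$.

On $\mathcal O=l+\mathbb R^s_+$ define $\varphi(x)=f(\lfloor x\rfloor)$ and

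$$\Phi(y)=\sup\{\mathbb E\varphi(X):\ X\text{ is a bounded random vector in }\mathcal O,\ \mathbb EX\le y\}.$$

The function $\Phi$ is bounded and nondecreasing. It is concave, because distributions can be mixed. The integer vector $\lceil(\lfloor x\rfloor+\lfloor y\rfloor)/2\rceil$ does not exceed $(x+y)/2+1/2$, so (4.1) yields

$$\tfrac12\varphi(x)+\tfrac12\varphi(y)\le\varphi\big(\tfrac12(x+y)+\tfrac12\big),\qquad x,y\in\mathcal O.\tag{4.2}$$

If $X$ is a bounded random vector in $\mathcal O$ with quantile curve $Q$, then $\lfloor Q\rfloor$ is a quantile curve of $\lfloor X\rfloor$. Hence Fact 4.1 holds for $\varphi$ as well.

Call $K\ge0$ *admissible* if $\Phi(y)\le\varphi(y+K)$ for all $y\in\mathcal O$. The number $\max_i(\bar x_i-l_i)$ is admissible. We shall prove that if $K$ is admissible, then so is $(8K+31)/14$.

*Step 1: Averaging.* Let $X$ be a bounded random vector in $\mathcal O$ with mean $y$ and quantile curve $Q$. Denote by $m^-,m^0,m^+$ the averages of $Q$ over $(0,\frac14)$, $(\frac14,\frac34)$ and $(\frac34,1)$. For independent $U,V$, uniform on $(0,1)$, put

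$$W=\frac1{16}\sum_{h=0}^{15}Q\Big(\frac14+\frac{h+U}{32}\Big),\qquad Y=(1-V)m^-+Vm^+,\qquad Z=\frac{W+Y}2 .$$

Then $\mathbb EW=m^0$ and $\mathbb EZ=y$. By Fact 4.1 and the definition of $\Phi$,

$$\mathbb E\varphi(X)\le\tfrac14\Phi(m^-)+\tfrac14\Phi(m^+)+\int_{1/4}^{3/4}\varphi(Q(u))\,du .$$

By concavity, the sum of the first two terms is at most $\frac12\mathbb E\Phi(Y)\le\frac12\mathbb E\varphi(Y+K)$. Four rounds of (4.2), applied to the 16 points defining $W$, bound the integral by $\frac12\mathbb E\varphi(W+2)$. One more application of (4.2) gives

$$\mathbb E\varphi(X)\le\mathbb E\varphi(Z+K'),\qquad K'=\frac{K+3}2.\tag{4.3}$$

*Step 2: The quantiles of $Z$.* Let $w=m^+-m^-\ge0$, and let $R$ be a quantile curve of $Z$. We claim that

$$R(u)=y+\tfrac12\big(u-\tfrac12\big)w\qquad\text{for }u\in I=\big(\tfrac1{16},\tfrac{15}{16}\big).\tag{4.4}$$

Since $Q_i$ is nondecreasing, the oscillation of $W_i$ is bounded by a telescoping sum, equal to

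$$\tfrac1{16}\big(Q_i(\tfrac34)-Q_i(\tfrac14)\big)\le\tfrac1{16}w_i .$$

If $w_i=0$, then $Z_i=y_i$ and the claim holds for this coordinate. Otherwise the variable $\zeta_i=(W_i-m_i^0)/w_i$ has mean zero, is independent of $V$, and satisfies $|\zeta_i|\le1/16$. Moreover,

$$Z_i=y_i+\tfrac12\big(V+\zeta_i-\tfrac12\big)w_i .$$

For $u\in I$ we have $\mathbb P(V+\zeta_i\le u)=\mathbb E(u-\zeta_i)=u$. This proves (4.4).

*Step 3: Improving the constant.* By (4.3) and Fact 4.1,

$$\mathbb E\varphi(X)\le\int_0^1\varphi(R(u)+K')\,du .$$

On $I$ we pair $u$ with $1-u$. By (4.2) and (4.4), the integral over $I$ is at most $\frac78\varphi(y+K'+\frac12)$. The average of $R$ equals $y$ both on $(0,1)$ and on $I$, hence also on the complement of $I$. The remaining integral is therefore at most $\frac18\Phi(y+K')$. Taking the supremum over $X$ and using monotonicity, we obtain

$$\Phi(y)\le\tfrac78\varphi\big(y+K'+\tfrac12\big)+\tfrac18\Phi(y+K'),\qquad y\in\mathcal O.$$

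Apply this at $y+K'/7$ and use the concavity of $\Phi$:

$$\tfrac78\Phi(y)+\tfrac18\Phi\big(y+\tfrac87K'\big)\le\Phi\big(y+\tfrac17K'\big)\le\tfrac78\varphi\big(y+\tfrac87K'+\tfrac12\big)+\tfrac18\Phi\big(y+\tfrac87K'\big).$$

Thus $\frac87K'+\frac12=(8K+31)/14$ is admissible.

The iterates of this map converge to $31/6$, so some $K<6$ is admissible. Let $y=\sum_j\lambda_jx^j$. An integer vector $z\ge y+5$ satisfies $z\ge\lfloor y+K\rfloor$, and hence

$$f(z)\ge\varphi(y+K)\ge\Phi(y)\ge\sum_j\lambda_jf(x^j).\qquad\square$$

We call $F$ *log-supermodular* if $F(x\vee y)F(x\wedge y)\ge F(x)F(y)$ on $\mathbb Z^s$. This holds for independent components and, more generally, whenever the probability mass function satisfies the same inequality [9].

**Theorem 4.3.** *Let $p\in(0,1)$ and let $F$ be $r$-concave on $\mathcal L$. Suppose that either*

*(i) $r\ge1$, or*

*(ii) $r\ge0$ and $F$ is log-supermodular.*

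*Then $\mathcal M_5\subseteq\mathcal Z_p\subseteq\mathcal M_0$, whatever the dimension $s$.*

**Proof.** In case (i) we have $m_r\ge m_1$, so Theorem 4.2 applies to $f=F$.

In case (ii) the set $\{F>0\}$ is closed under $\wedge$. For each $i$ it contains a point of $\mathcal L$ whose $i$th coordinate is $l_i$. Hence $F(l)>0$, and Theorem 4.2 applies to $f=\ln F$.

In both cases we take $x^j=v^j$ and use $F(v^j)\ge p$. □

Only $\lambda=1/2$ in Definition 2.2 has been used. By Proposition 3.1, the constant 5 cannot be replaced by 0.

## 5 A Lower Bound for the Margin

Without the additional conditions of Theorem 4.3, the order in Theorem 3.2 is the best possible.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $s$.*

*(i) There are a finitely supported distribution with $F$ log-concave on $\mathbb Z^s$, and a level $p\in(0,1)$, for which every margin is at least $c_0\ln s$.*

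*(ii) For every $p\in(0,1)$ there is a finitely supported distribution with $F$ quasi-concave on $\mathbb Z^s$ for which every margin is at least $c_0\ln s$.*

We shall construct integer points whose average cannot be approached by repeated two-point combinations without a large rounding error. The estimate must hold for every order of the combinations and every choice of their weights. We need two lemmas.

**Lemma 5.2.** *For all large $N$ there are vectors $a^1,\dots,a^{N^4}\in[0,N^2]^N$ such that*

$$N^{-4}\sum_i\cos2\pi\langle a^i,\omega\rangle\le\frac1N\qquad\text{whenever }\ \frac1N\le\|\omega\|_\infty\le N.$$

**Proof.** Choose the $a^i$ independently and uniformly. For a fixed $\omega$ in the stated region, integration over a coordinate with $|\omega_j|\ge1/N$ shows that each cosine has expectation at most $1/(\pi N)$. By Hoeffding's inequality [6], the average exceeds its expectation by more than $1/(2N)$ with probability at most $\exp(-N^2/8)$.

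The region has an $N^{-5}$-net, in the maximum norm, with at most $(2N^6)^N$ points. For large $N$, some choice of the $a^i$ avoids the exceptional event at all of them. Moving from the net to an arbitrary $\omega$ changes the average by at most $2\pi/N^2$. Finally, $\frac1{\pi N}+\frac1{2N}+\frac{2\pi}{N^2}\le\frac1N$ for large $N$. □

**Lemma 5.3.** *Let $M_0,\dots,M_\nu$ be a martingale on a finite probability space, with $M_0$ constant. There is a random variable $V\ge0$ such that*

$$\mathbb E\exp(-M_\nu-V/60)\ge\exp(-M_0),\tag{5.1}$$

*and, along every trajectory, any $q$ time intervals $[t',t'']$ with disjoint interiors satisfy*

$$\sum|M_{t''}-M_{t'}|\le V+q/10.\tag{5.2}$$

**Proof.** Let $\eta=1/20$ and $\tau_0=0$. Let $\tau_{i+1}$ be the first $t>\tau_i$ with $|M_t-M_{\tau_i}|\ge\eta$, or $\nu$ if there is none. For $0\le i<\nu$ put $D_i=M_{\tau_{i+1}}-M_{\tau_i}$, and let $V$ be the sum of those $|D_i|$ that are at least $\eta$.

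Consider the step function which starts at $M_0$ and jumps by $D_i$ at $\tau_{i+1}$ whenever $|D_i|\ge\eta$. It has total variation $V$ and stays within $\eta$ of $M$. This gives (5.2).

By optional stopping, $(1-D_i)_+$ has conditional expectation at least 1 at time $\tau_i$. Hence $\mathbb E\prod_i(1-D_i)_+\ge1$. We always have $(1-D)_+\le\exp(-D)$, and

$$(1-D)_+\le\exp(-D-|D|/60)\qquad\text{if }|D|\ge\eta .$$

For $\eta\le D<1$ this follows from $\ln(1-D)\le-D-D^2/2$. For $D\le-\eta$ it follows from $\ln(1+|D|)/|D|\le20\ln1.05<59/60$. Since $\sum_iD_i=M_\nu-M_0$, multiplication gives (5.1). □

Put $N=\lfloor(s/2)^{1/4}\rfloor$ and $k=\lfloor\log_{16}N\rfloor$. Let $H$ be the $s\times N$ matrix whose rows are the vectors $a^i$ of Lemma 5.2, the $N$ unit vectors multiplied by $N^4$, and zero vectors. Let $w^1,\dots,w^N$ be its columns rounded up, and let $\bar y$ be the average of the $w^j$.

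A *rounding tree* is a finite binary tree with labels $x^u\in\mathbb Z^s$ at its nodes, subject to two rules.

* Each leaf $u$ carries an index $j$, and $x^u\ge w^j$.
* Each other node $u$ has a *light* child $u'$, a *heavy* child $u''$ and a weight $\lambda\in(0,\frac12]$, and $x^u\ge\lambda x^{u'}+(1-\lambda)x^{u''}$.

Let $S\subseteq\mathbb Z^s_+$ be the set of root labels of all rounding trees.

**Proposition 5.4.** *If $z\in S$ and $z\le\bar y+\theta$ with $\theta\ge0$, then $\theta\ge k/2400-4$.*

**Proof.** We may assume that $\theta+1\le N$. Fix a tree with root label $z$. Attach a probability vector $\mu^u\in\mathbb R^N$ to each node: the $j$th unit vector at a leaf with index $j$, and $\mu^u=\lambda\mu^{u'}+(1-\lambda)\mu^{u''}$ elsewhere. By induction, $x^u\ge H\mu^u$.

Let $\mu^0$ be the vector at the root and $\bar\mu=(1/N,\dots,1/N)$. Then

$$H\mu^0\le z\le H\bar\mu+\theta+1 .$$

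The rows proportional to unit vectors give $\mu^0_j\le N^{-1}+N^{-3}$ for all $j$. Consequently,

$$\|\mu^0\|_\infty\le2/N,\qquad\|\mu^0-\bar\mu\|_1\le2/N^2.\tag{5.3}$$

Descend from the root at random, choosing the light child with probability $\lambda$, and remain at the leaf once it is reached. We index the quantities along this path by $t=0,\dots,\nu$, where $\nu$ is the height of the tree. We write $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer.

*Step 1: A martingale.* Fix a row $a=a^i$ and put $e_u=x_i^u-\langle a,\mu^u\rangle\ge0$. By (5.3), $e_0\le\theta+3$. At an internal node let

$$\sigma_u=e_u-\lambda e_{u'}-(1-\lambda)e_{u''}\ge0 .$$

Let $\alpha_t$ be the sum of $\sigma_u/\lambda$ over the light steps taken up to time $t$. Then $\alpha_t$ is nondecreasing, and $M_t=e_t+\alpha_t$ is a martingale with $M_0=e_0$ and $M_\nu\ge\alpha_\nu$.

Put $\rho=1$ for a heavy step and $\rho=(1-\lambda)/\lambda$ for a light step. For the step from $t-1$ to $t$, with $\delta=\mu^t-\mu^{t-1}$, we have

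$$|M_t-M_{t-1}|\ge\rho\,\big\|\langle a,\delta\rangle/\rho\big\|_{\mathbb Z},\qquad\delta\le\rho\,\mu^{t-1}.\tag{5.4}$$

For a heavy step the first inequality holds because the labels are integer. It follows for a light step, since the increments of both $M$ and $\mu$ are then $-\rho$ times those of the heavy step from the same node. The second inequality follows from $\mu^{u'}\le\mu^u/\lambda$ and $\mu^{u''}\le2\mu^u$.

*Step 2: Frequencies along a path.* Fix a path, and let $j$ be the index of its leaf. Put $d_h=16^h/N$. We construct vectors $\omega^1,\dots,\omega^k$, depending on the path but not on $a$, such that

$$\|\omega^h\|_\infty\le1,\qquad\tfrac34d_h\le\omega^h_j\le4d_h,\tag{5.5}$$

$$\sum_{h=1}^k\|\langle a,\omega^h\rangle\|_{\mathbb Z}\le2V+\alpha_\nu+k/10,\tag{5.6}$$

where $V$ is given by Lemma 5.3.

Since $\mu_j^0\le2/N$ and $\mu^\nu_j=1$, for each $h=1,\dots,k$ there is a first time $t_h\ge1$ with $\mu_j^{t_h}\ge d_h$. Let $\delta$ and $\rho$ refer to the step ending at $t_h$. Call $h$ *abrupt* if $\delta_j\ge3d_h$, and *gradual* otherwise.

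For an abrupt $h$ let $q=\lceil\rho d_h/\delta_j\rceil$ and $\omega^h=q\delta/\rho$. By (5.4), $\delta_j<\rho d_h$, so $q/\rho\le2d_h/\delta_j\le2/3$. This gives (5.5). Since $q$ is an integer, (5.4) also gives

$$\|\langle a,\omega^h\rangle\|_{\mathbb Z}\le\frac{2d_h}{\delta_j}\,|M_{t_h}-M_{t_h-1}|.$$

The coefficients $2d_h/\delta_j$ of all abrupt indices sharing one step add up to at most $\frac23\cdot\frac{16}{15}<1$. By (5.2), the abrupt indices contribute at most $V+k_1/10$ to the sum in (5.6), where $k_1$ is their number.

For a gradual $h$ we have $d_h\le\mu_j^{t_h}<4d_h$. Let $t'$ be the time of the preceding gradual index, or $0$ if there is none, and put $\omega^h=\mu^{t_h}-\mu^{t'}$. Since $\mu_j^{t'}\le d_h/4$, (5.5) holds. By the integrality of the labels,

$$\|\langle a,\omega^h\rangle\|_{\mathbb Z}\le|e_{t_h}-e_{t'}|\le|M_{t_h}-M_{t'}|+\alpha_{t_h}-\alpha_{t'}.$$

The intervals $[t',t_h]$ have disjoint interiors. Hence the gradual indices contribute at most $V+\alpha_\nu+(k-k_1)/10$, and (5.6) follows.

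*Step 3: Averaging over the rows.* We have $M_\nu+V/60\ge(2V+\alpha_\nu)/120$. Thus (5.1) and (5.6) give, for every row $a^i$,

$$\exp(-\theta-3)\le\exp(k/1200)\ \mathbb E\prod_{h=1}^k\exp\big(-\|\langle a^i,\omega^h\rangle\|_{\mathbb Z}/120\big).\tag{5.7}$$

The expectation is over the path, whose distribution does not depend on $i$. Since $\|x\|_{\mathbb Z}\ge\sin^2(\pi x)/\pi$,

$$\exp(-\|x\|_{\mathbb Z}/120)\le1-\frac{\sin^2\pi x}{400}=1-\gamma+\gamma\cos2\pi x,\qquad\gamma=\frac1{800}.$$

The product in (5.7) is therefore bounded by a Riesz product [17], which has the expansion

$$\prod_h\big(1-\gamma+\gamma\cos2\pi\langle a^i,\omega^h\rangle\big)=\sum_{\epsilon\in\{-1,0,1\}^k}c_\epsilon\cos2\pi\Big\langle a^i,\sum_h\epsilon_h\omega^h\Big\rangle .$$

The coefficients are nonnegative with sum 1, and the one for $\epsilon=0$ is $(1-\gamma)^k$.

Let $\epsilon\ne0$, and let $h$ be its last nonzero position. By (5.5), the $j$th coordinate of the corresponding signed sum has absolute value at least $(\frac34-\frac4{15})d_h>1/N$. Its maximum norm is at most $k\le N$. By Lemma 5.2, for every path the average of the Riesz product over $i$ is at most

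$$(1-\gamma)^k+1/N\le2\exp(-k/800).$$

Averaging (5.7) over $i$ now gives $\exp(-\theta-3)\le2\exp(-k/2400)$, and the assertion follows. □

It remains to realize $S$ as a level set.

**Proof of Theorem 5.1.** By construction, $S$ contains every integer $z\ge\lambda x+(1-\lambda)y$ with $x,y\in S$ and $\lambda\in(0,1)$. In particular, $S+\mathbb Z^s_+=S$. Let $\bar w=\bigvee_jw^j$. Truncating all labels of a tree at $\bar w$ shows that $z\in S$ if and only if $z\wedge\bar w\in S$. For $0<\varepsilon\le1/(2s)$ define on $\mathbb Z^s$

$$F(z)=\begin{cases}\varepsilon^{\sum_i(\bar w_i-z_i)_+}&\text{if }z\in S,\\0&\text{otherwise.}\end{cases}$$

Consider the mixed difference

$$P(z)=\sum_{I\subseteq\{1,\dots,s\}}(-1)^{|I|}F(z-\mathbb 1_I),$$

where $\mathbb 1_I$ is the incidence vector of $I$. It vanishes unless $z\in S$ and $z\le\bar w$. In that case $F(z-\mathbb 1_I)\le\varepsilon^{|I|}F(z)$, so

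$$P(z)\ge F(z)\big(2-(1+\varepsilon)^s\big)>0 .$$

Since $F(z)=\sum_{x\le z}P(x)$ and $F(\bar w)=1$, the function $F$ is the distribution function of a finitely supported distribution. It is log-concave on $\mathbb Z^s$, by the closure property of $S$ and because $-\sum_i(\bar w_i-z_i)_+$ is concave and nondecreasing.

At the level $p_0=\varepsilon^{\sum_i\bar w_i}$ we have $\mathcal Z_{p_0}\cap\mathbb Z^s=S$. All $w^j$ belong to $S$, so $\bar y$ dominates a convex combination of $p_0$-efficient points. If $\kappa$ is a margin, then $\lceil\bar y+\kappa\rceil\in S$. Proposition 5.4 with $\theta=\kappa+1$ gives $\kappa\ge k/2400-5$. Since $k$ is of order $\ln s$, this proves (i).

For (ii) take also $\varepsilon<p$, so that $p_0<p$. Mix the above distribution, with weight $\beta=(1-p)/(1-p_0)$, and the unit mass at the origin. The new distribution function equals $1-\beta+\beta F$ on $\mathbb Z^s_+$ and vanishes elsewhere on $\mathbb Z^s$. It is quasi-concave, and its integer level set at $p$ is again $S$. □

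## 6 Feasible Solutions and the Duality Gap

For $t\ge0$ let $C(t)$ be the optimal value of the linear program

$$
\begin{array}{ll}
\min & c^Tx\\
\text{subject to} & Tx\ge\sum_{j\in J}\lambda_jv^j+t,\quad \sum_{j\in J}\lambda_j=1,\\
& Ax\ge b,\quad x\ge0,\quad\lambda\ge0.
\end{array}\tag{6.1}
$$

The value $C(0)$ is the Lagrangian lower bound of [3] for the optimal value $C^*$ of (1.1). The cone generation method of [3] applies for any $t$, since only the right hand side changes. A margin lets us use the same program for an upper bound.

**Proposition 6.1.** *Let $\kappa$ be a margin for $(F,p)$.*

*(i) Suppose that (6.1) with $t=\kappa+1$ has an optimal solution $(x,\lambda)$, with optimal multipliers $u\ge0$ for the rows containing $T$. Then $x$ is feasible for (1.1), and*

$$C(0)\le C^*\le c^Tx\le C(0)+(\kappa+1)\sum_iu_i .$$

*(ii) Suppose that $b\ge0$ and $l_*=\min_il_i>0$, and let $(x,\lambda)$ solve (6.1) with $t=0$. Put $\theta=1+(\kappa+1)/l_*$. Then $\theta x$ is feasible for (1.1), and $C(0)\le C^*\le\theta\,C(0)$.*

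**Proof.** Let $y=\sum_j\lambda_jv^j$. Every vector above $y+\kappa+1$ dominates $\lceil y+\kappa\rceil$, and hence belongs to $\mathcal Z_p$. This proves feasibility in (i). The dual feasible set of (6.1) does not depend on $t$. The dual objective at the given multipliers decreases by $(\kappa+1)\sum_iu_i$ when $t$ is changed to $0$, so weak duality gives the last inequality in (i).

In (ii) we have $A(\theta x)\ge\theta b\ge b$. Since $y\ge l$, we also have $T(\theta x)\ge y+(\theta-1)l\ge y+\kappa+1$. □

In particular, if the conditions of Theorem 4.3 and of part (ii) hold, then $C^*\le(1+6/l_*)\,C(0)$, regardless of the number of random constraints.
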